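# From Marginal to Pathwise Safety of Controlled Stochastic Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

We study what a safety guarantee at each fixed time implies for whole trajectories. Brogat-Motte, Rudi and Bonalli learn controlled stochastic dynamics with Sobolev densities of order $\nu$ while keeping the probability of being unsafe below $\varepsilon$ at every instant. We prove that the same regularity bounds the probability of *ever* being unsafe by $C\varepsilon^{(2\nu-1)/(2\nu+1)}$, for bounded and arbitrarily degenerate coefficients. This exponent is exact in every dimension. Smooth coefficients are worth one extra derivative, which is optimal from dimension three on. For second-order systems with position constraints, we find the exact exponents for both bounded and smooth coefficients. Finally, we show that the first exponent is a threshold for safe learning. Below it, a learner can explore with pathwise safety from discrete-time data. Above it, there are systems on which no safe learner can leave its initial control.

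## 1 Introduction

A robot that hits a wall has failed, however briefly it touches it. The natural safety requirement for a stochastic system is therefore that its trajectory stay in the safe set with high probability. The method of Brogat-Motte, Rudi and Bonalli [1] certifies something weaker. It estimates the density of the state at each time, and checks that each density gives mass at most $\varepsilon$ to the unsafe set. Different trajectories may be unsafe at different times, and a union bound over a continuum of times says nothing.

The Sobolev regularity in [1] is assumed for a statistical purpose. We ask whether it also closes this gap: **how likely can a trajectory be to leave the safe set, if its densities are smooth and safe at every time?**

**Outline of contributions.**

- **Pathwise guarantees.** We bound the exit probability by a power of $\varepsilon$. The bound needs no ellipticity, no Gaussian structure, and no knowledge of the coefficients beyond upper bounds.
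- **Exact exponents.** We treat general and second-order systems, with bounded or smooth coefficients. Explicit examples attain all four exponents, one of them up to a logarithm and in dimension at least three.
- **A threshold for safe learning.** Under the assumptions of [1] and bounded coefficients, we determine up to a constant the marginal risk at which pathwise-safe exploration becomes impossible.

## 2 Background

**Controlled SDE.** As in [1], controls $u_\theta$ are indexed by a compact set $D\subset\mathbb R^m$, and the state $X_t\in\mathbb R^n$ solves
$$dX_t=b(X_t,u_\theta(t,X_t))\,dt+a(X_t,u_\theta(t,X_t))\,dW_t,\qquad X_0\sim p_0 .$$
Solutions are assumed to exist and to have densities $p_\theta(t,\cdot)$. The *closed-loop coefficients* are $b$ and $a$ viewed as functions of $(t,x)$.

**Two risks.** Let $S$ be the closed safe set, $U$ its complement, and $T\le T_{\max}$ a horizon. The *marginal risk* and the *path risk* are
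$$\varepsilon(\theta)=\sup_{t\le T}\mathbb P(X_t\in U),\qquad \pi(\theta)=\mathbb P(X_t\in U\text{ for some }t\le T).$$
The safety level certified in [1] is $s^\infty(\theta,T)=1-\varepsilon(\theta)$.

One cannot simply run the kernel method of [1] on $\pi$, because $\pi$ does not inherit the smoothness of the densities. For $X_t=X_0+\theta t$ with Gaussian $X_0$ and $S=(-\infty,1]$, the function $\pi(\theta)=\mathbb P(X_0>1-T\max(\theta,0))$ has a kink.

### 2.1 Related work

Chance-constrained planning usually passes from marginal to path risk by Boole's inequality [2]. This bound and its refinements by pairwise probabilities deteriorate as the time grid is refined [3]. Continuous-time methods use the reflection principle for Brownian deviations [4], approximations computed from the coefficients [5], or barrier functions for a known model [6, 7]. Rice's formula [8] counts the crossings of a differentiable process, but requires its density on the boundary.

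Closest in spirit are the results of stochastic mechanics showing that a diffusion avoids the zeros of its density [9], made quantitative by Wallstrom [10]. They concern nondegenerate noise and use an energy bound. We know of no earlier bound on $\pi$ in terms of $\varepsilon$ and Sobolev regularity for degenerate systems, and of no corresponding lower bound.

Our proofs use the classical comparison between hitting probabilities and occupation times, Rice's counting argument, and Kneser's dilation argument for parallel sets [11]. The treatment of smooth flows was suggested by the "wet part" of convex geometry, a union of caps of small mass [12]. The learner in Section 5 follows the safe-set expansion of [13].

## 3 Assumptions

**Assumption 1 (System and safe set).** One of the following holds.

- **(G) General systems.** $S$ is compact, and $U$ is a union of open balls of radius $r\le1$. Within distance $3$ of $S$, the closed-loop coefficients satisfy $|b|\le A$ and $\|a\|_F\le A$.
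- **(K) Second-order systems.** $X=(Y,V)\in\mathbb R^k\times\mathbb R^k$, with $dY=V\,dt$ and $dV=b\,dt+a\,dW$, where $|b|\le A$ and $\|a\|_F\le A$. The safe set is $S=\Pi\times\mathbb R^k$ for a convex polytope $\Pi$.

Case (G) covers compact convex sets, bounded $C^{1,1}$ domains, and boxes with round obstacles. Some geometric condition is needed, since a very thin wall can be crossed at negligible marginal risk. Case (K) is the main example of [1], with bounded acceleration.

**Assumption 2 (Sobolev densities).** For some $\nu>1$, we have $\sup_{t\le T}\|p_\theta(t,\cdot)\|_\nu\le M$. Here $\|f\|_\nu=\|f\|_{H^\nu(\mathbb R^n)}$ in case (G), and $\|f\|_\nu=\|(1+|x|^2)^{n/2}f\|_{H^\nu(\mathbb R^n)}$ in case (K).

The weight only controls tails. In case (G), Assumption 2 follows from the *full smoothness assumption* of [1]. That assumption takes $\nu>\frac12\max(n,m+1)$ and bounds three $H^\nu$ norms of the density map: jointly in $(\theta,t,x)$, in $(\theta,t)$ uniformly over $x$, and in $x$ uniformly over $(\theta,t)$.

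**Assumption 3 (Smooth closed loop; optional).** The $x$-derivatives of orders $1$ to $3$ of the closed-loop coefficients are bounded by $L$.

No regularity in time is required.

## 4 Pathwise safety guarantees for Sobolev dynamics

Proofs are given in Appendix A.

**Theorem 4.1 (Marginal safety implies pathwise safety).** *Under Assumptions 1 and 2,*
$$\pi(\theta)\le C\,\varepsilon(\theta)^{\alpha},$$
*where $C$ depends only on $n,\nu,S,r,A,M,T_{\max}$ (and on $L$ in the last column), and $\alpha$ is given by:*

| | Bounded coefficients | With Assumption 3 |
|---|---|---|
| General systems (G) | $\dfrac{2\nu-1}{2\nu+1}$ | $\dfrac{2\nu+1}{2\nu+3}$ |
| Second-order systems (K) | $\dfrac{4\nu+1}{4\nu+3}$ | $\dfrac{2\nu+1}{2\nu+2}$ |

*In the last column, Assumption 2 is needed only at time $0$.*

**Theorem 4.2 (The exponents are exact).** *Fix $T>0$, $\nu>1$, an entry of the table, and a dimension $n$, even in case (K). There are a safe set and constants $r,A,M,L,c>0$ such that, for every small $\bar\varepsilon$, some system satisfying the assumptions of that entry has*
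$$\varepsilon\le\bar\varepsilon\qquad\text{and}\qquad\pi\ge c\,\bar\varepsilon^{\,\alpha}.$$
*For smooth general systems, this holds for $n\ge3$ with $c$ replaced by $c/\log(1/\bar\varepsilon)$. In all four cases, the three norms in the full smoothness assumption are bounded independently of $\bar\varepsilon$.*

Thus continuous time costs as much as a union bound over $\varepsilon^{\alpha-1}$ instants, and the exponent does not deteriorate with the dimension. For general systems, smooth coefficients have the same effect as replacing $\nu$ by $\nu+1$. For second-order systems they are worth a quarter of a derivative. With smooth coefficients and Gaussian $p_0$, every $\nu$ is available, so $\pi\le C_\kappa\varepsilon^{1-\kappa}$ for all $\kappa>0$.

The idea behind the first entry is as follows. A boundary layer of width $h$ carries mass $O(\varepsilon+h^{\nu+1/2})$, and an exiting path stays in or beyond it for an expected time of order at least $h$. Rough coefficients can refill this layer $1/h$ times. We show that a smooth flow cannot: *all* its exits of depth less than $h$, over the whole horizon, have probability $O(h^{\nu+1/2})$ plus a multiple of that of the deeper ones.

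## 5 Consequences for safe learning

By Theorem 4.1, any certificate $s^\infty(\theta,T)\ge1-(\rho/C)^{1/\alpha}$ guarantees $\pi(\theta)\le\rho$. In particular, the method of [1] becomes pathwise safe once its tolerance is tightened in this way. We now show that no other method can avoid this loss under the same assumptions.

Fix the controls, a starting control $\theta_0$, and a confidence parameter $\delta\in(0,1)$. Let $\mathcal M$ be the class of systems of type (G), with given $S,r,A$, that satisfy the full smoothness assumption with norms at most $M$. A learner adaptively runs controls, with free resets, and may output a set of controls.

Call a learner *$\rho$-safe* if the following holds on every system in $\mathcal M$ with $\pi(\theta_0)\le\rho$: with probability at least $1-\delta$, all controls that it runs or outputs have path risk at most $\rho$.

**Theorem 5.1 (Threshold for pathwise-safe learning).** *Let $\varepsilon_\rho=\rho^{(2\nu+1)/(2\nu-1)}$.*

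- **(Exploration):** *Some $\rho$-safe learner uses finitely many discrete-time observations and, with probability at least $1-\delta$, outputs a set containing the connected component of $\theta_0$ in $\{\theta:\varepsilon(\theta)\le c\,\varepsilon_\rho\}$.*
- **(Impossibility):** *Take $S=[0,10]^n$, $u_\theta\equiv\theta$, and $A,M$ large enough. For every small $\rho$, there is a system in $\mathcal M$ on which every control has $\varepsilon(\theta)=\pi(\theta)\le C\varepsilon_\rho$. Yet on this system, with probability at least $1-\delta$, a $\rho$-safe learner never runs or outputs any control other than $\theta_0$. This holds even if it observes complete continuous trajectories.*

*The constants $c$ and $C$ do not depend on $\rho$.*

In the second part, every control is far safer than required, since $\varepsilon_\rho\ll\rho$. The obstruction is that a nearby control could have exactly the same densities while moving the trajectories much more. This uses the fact that the full smoothness assumption does not limit how fast the coefficients vary with the control.

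## 6 Conclusion

Sobolev regularity turns fixed-time safety into trajectory safety at a polynomial cost. We determined this cost for four classes of systems and showed that, for the widest class, no learner avoids it. Two points remain open for smooth general systems: the logarithmic factor for $n\ge3$, and the exact exponent for $n\le2$. We have not optimized the constants.

## References

[1] L. Brogat-Motte, A. Rudi, R. Bonalli. Safely learning controlled stochastic dynamics. NeurIPS, 2025. arXiv:2506.02754.

[2] L. Blackmore, M. Ono, B. Williams. Chance-constrained optimal path planning with obstacles. *IEEE Trans. Robotics* 27, 2011.

[3] A. Patil, T. Tanaka. Upper and lower bounds for end-to-end risks in stochastic robot navigation. arXiv:2110.15879.

[4] K. Ariu, C. Fang, M. Arantes, C. Toledo, B. Williams. Chance-constrained path planning with continuous time safety guarantees. AAAI Workshops, 2017.

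[5] K. Frey, T. Steiner, J. How. Collision probabilities for continuous-time systems without sampling. RSS, 2020.

[6] H. Kushner. *Stochastic Stability and Control*. Academic Press, 1967.

[7] B. Xue. Sufficient and necessary smooth barrier-like conditions for continuous-time finite-horizon safety verification. arXiv:2611.04888.

[8] S. Rice. Mathematical analysis of random noise. *Bell Syst. Tech. J.* 23–24, 1944–45.

[9] E. Carlen. Conservative diffusions. *Comm. Math. Phys.* 94, 1984.

[10] T. Wallstrom. A finite-energy bound on the approach of a diffusion to the zeros of its density. *Proc. AMS* 108, 1990.

[11] M. Kneser. Über den Rand von Parallelkörpern. *Math. Nachr.* 5, 1951.

[12] I. Bárány, D. Larman. Convex bodies, economic cap coverings, random polytopes. *Mathematika* 35, 1988.

[13] Y. Sui, A. Gotovos, J. Burdick, A. Krause. Safe exploration for optimization with Gaussian processes. ICML, 2015.

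[14] T. Dupont, R. Scott. Polynomial approximation of functions in Sobolev spaces. *Math. Comp.* 34, 1980.

[15] H. Kunita. *Stochastic Flows and Stochastic Differential Equations*. Cambridge University Press, 1990.

## A Proofs

### A.1 Notations

We drop $\theta$ until Section A.8. The constants $c,C$ may change from line to line. $B(x,R)$ is an open ball, and $E^\delta=\{x:\operatorname{dist}(x,E)<\delta\}$.

In case (G), let $\mathcal Q=\{q:\operatorname{dist}(q,S)\ge r\}$ and $d(x)=\operatorname{dist}(x,\mathcal Q)$. Then $U=\{d<r\}$.

In case (K), a union bound reduces everything to one face of $\Pi$. We write $Z_t=e\cdot Y_t-z_0$ and $\dot Z_t=e\cdot V_t$, where $|e|=1$, and take $U$ to be the half-space $\{Z>0\}$. Again $U=\{d<r\}$, now with $r=1$, $\mathcal Q=\{Z\ge1\}$ and $d=(1-Z)_+$. Since densities exist, $\mathbb P(Z_t\ge0)\le\varepsilon$.

We use two standard facts.

**(F1)** [14] On a ball $B$ of radius $\delta$, each $f\in H^\nu(B)$ admits a polynomial $P$ of degree less than $\nu$ with $\|f-P\|_{L^2(B)}\le C\delta^\nu|f|_{H^\nu(B)}$. Here $|\cdot|_{H^\nu}$ is the Sobolev–Slobodeckij seminorm. In dimension one, also $\|f-P\|_{L^\infty(B)}\le C\delta^{\nu-1/2}|f|_{H^\nu(B)}$.

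**(F2)** [15, §4.6] Under Assumption 3, $X_t=\Phi_t(X_0)$ for a flow of $C^2$ diffeomorphisms independent of $X_0$. For $j\in\mathbb Z^n$, let
$$\Lambda_j=1+\sup_{t\le T,\ |x-j|\le n+1}\big(\|D\Phi_t(x)\|+\|D\Phi_t(x)^{-1}\|+\|D^2\Phi_t(x)\|\big).$$
Each moment of $\Lambda_j$ is bounded in terms of $n,L,T_{\max}$, uniformly in $j$. This follows from the moment estimates for the variational equations, which involve only derivatives of the coefficients, and Kolmogorov's criterion.

### A.2 Proofs organization

1. **Layer bounds (A.3):** the mass just inside the safe set is controlled by the mass outside.
2. **Sojourn bounds (A.4):** a path that exits must spend time near or beyond the boundary.
3. **Depth reduction (A.5):** for smooth flows, shallow exits are controlled by deep ones.
4. **Main theorems (A.6–A.8):** the guarantees, their sharpness, and the learning threshold.

### A.3 Proof of the layer bounds

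**Lemma A.1.** *Let $E$ be a union of open balls of radius $R\le1$, let $0<\delta\le R/2$, and let $K$ be a ball. For $f\in H^\nu(\mathbb R^n)$,*
$$\int_{K\cap E^\delta}|f|\le C\int_E|f|+C\delta^{\nu+1/2}R^{-1/2}\|f\|_{H^\nu},$$
*where $C$ depends only on $n$, $\nu$ and the radius of $K$. Moreover, for $g\in H^\nu(\mathbb R)$ and $0<h\le1$,*
$$\sup_{[-h,h]}|g|\le \frac Ch\int_0^h|g|+Ch^{\nu-1/2}\|g\|_{H^\nu}.\tag{1}$$

*Proof.* Let $x_1,\dots,x_N$ be a maximal $\delta$-separated subset of $K\cap E^\delta\setminus E$. The balls $B_i=B(x_i,3\delta)$ cover this set and have bounded overlap. Choose $B(q_i,R)\subset E$ with $|x_i-q_i|<R+\delta$. Then $B_i\cap B(q_i,R)$ contains a ball $B_i'$ of radius $\delta$.

Polynomials of degree less than $\nu$ satisfy $\int_{B_i}|P|\le C\int_{B_i'}|P|$. So (F1) gives
$$\int_{B_i}|f|\le C\int_{B_i'}|f|+C\delta^{\nu+n/2}|f|_{H^\nu(B_i)}.$$
By bounded overlap and Cauchy–Schwarz, the sum over $i$ is at most
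$$C\int_E|f|+C\delta^\nu(N\delta^n)^{1/2}\|f\|_{H^\nu}.$$

It remains to show that $N\delta^n\le C\delta/R$. Let $d_0(x)=\min_i|x-q_i|$, $R_-=R-\delta$ and $R_+=R+2\delta$, and set $\Sigma_\lambda=\{\lambda R_-\le d_0<\lambda R_+\}$. The disjoint balls $B(x_i,\delta/2)$ lie in $\Sigma_1$, so $N\delta^n\le C|\Sigma_1|$.

For $\lambda\in[1/2,1]$, contract each Voronoi cell of the points $q_i$ toward its center by the factor $\lambda$. This maps $\Sigma_1$ into $\Sigma_\lambda$ and each cell into itself, so $|\Sigma_\lambda|\ge2^{-n}|\Sigma_1|$. The values $\lambda=(R_-/R_+)^j\ge1/2$, with $j=0,1,\dots$, give at least $cR/\delta$ disjoint shells, all contained in $K^4$. Hence $|\Sigma_1|\le C\delta/R$.

Inequality (1) follows from the second part of (F1) and the bound $\sup_{[-h,h]}|P|\le Ch^{-1}\int_0^h|P|$. ∎

### A.4 Proof of the sojourn bounds

**Lemma A.2.** *In case (G), for $r/2\le r_1<r_2\le2r$,*
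$$\mathbb P\Big(\min_{t\le T}d(X_t)\le r_1\Big)\le\frac{C}{r_2-r_1}\,\sup_{t\le T}\mathbb P\big(d(X_t)<r_2\big).$$

*Proof.* Call the supremum $\mu$, and let $\tau$ be the first time that $d(X_t)\le r_1$. Clearly $\mathbb P(\tau=0)\le\mu$.

On $\{0<\tau\le T\}$, choose an $\mathcal F_\tau$-measurable $q\in\mathcal Q$ with $|X_\tau-q|=r_1$. Then $q\in\partial\mathcal Q$, so $\operatorname{dist}(q,S)=r$ and the coefficient bounds hold on $B(q,r_2)$. Let $\sigma$ be the first exit time from this ball after $\tau$, capped at $T$.

On $[\tau,\sigma]$, the process $r_2^2-|X_t-q|^2$ has drift at least $-(4A+A^2)$. It starts at $r_2^2-r_1^2$. At time $\sigma$ it is at most $4\cdot\mathbf 1\{d(X_T)<r_2\}$. Since $d(X_t)<r_2$ on $[\tau,\sigma)$, Itô's formula gives
$$(r_2^2-r_1^2)\,\mathbb P(0<\tau\le T)\le4\mu+(4A+A^2)T\mu.\qquad∎$$

**Lemma A.3.** *In case (K), let $\psi(z,w)=w+\sqrt{w^2+2z}$ for $z\ge0$. For $0<\lambda\le1$,*
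$$\mathbb P\big(\exists t\le T:\ Z_t\ge0,\ \psi(Z_t,\dot Z_t)\ge\lambda\big)\le C\varepsilon/\lambda .$$

*Proof.* Let $\tau$ be the first such time. Let $\sigma$ be the first later time with $Z=0$ and $\dot Z\le0$, capped at $T$. At time $\tau$, either $Z>0$ or $\dot Z>0$. Since $Z$ is $C^1$, it follows that $Z>0$ on $(\tau,\sigma)$.

For $z\ge0$ and $(z,w)\ne(0,0)$, the function $\psi$ is smooth and satisfies
$$\psi\ge0,\qquad w\psi_z\ge-1,\qquad0\le\psi_w\le2,\qquad\psi_{ww}\ge0.$$
So on $[\tau,\sigma)$, the process $1-e^{-\psi(Z_t,\dot Z_t)}$ has drift at least $-(1+2A+2A^2)$. It starts at or above $1-e^{-\lambda}$. At time $\sigma$ it is at most $\mathbf 1\{Z_T\ge0\}$, because $\psi(0,w)=0$ for $w\le0$. Itô's formula, with localization and bounded convergence, yields
$$(1-e^{-\lambda})\,\mathbb P(\tau\le T)\le\varepsilon+(1+2A+2A^2)T\varepsilon.\qquad∎$$

### A.5 Proof of the depth reduction for smooth flows

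Let $\pi_h=\mathbb P(\min_{t\le T}d(X_t)\le r-h)$ be the probability of entering $U$ to depth $h$.

**Lemma A.4.** *Under Assumptions 1 and 3, if $\|p_0\|_\nu\le M$ and $0<h\le r/2$, then*
$$\pi\le\varepsilon+C\pi_h+Ch^{\nu+1/2}.$$

*Proof.* Use a periodic smooth partition of unity to write $p_0=\sum_{j\in\mathbb Z^n}f_j$, with $f_j\ge0$ supported in $B(j,n)$. Keep only those $j$ whose ball meets $S$. Then $\sum_j\|f_j\|_{H^\nu}\le CM$. In case (G) the sum is finite, and in case (K) this follows from Cauchy–Schwarz with the weight.

Fix the noise. Let $E_0$ be the set of starting points in $S$ whose path enters $U$. Let $E_h$ be the set of starting points whose path reaches depth $h$. We claim that, with $\Lambda=\Lambda_j$,
$$\int_{E_0}f_j\le C\int_{E_h}f_j+C(h\Lambda^4)^{\nu+1/2}\|f_j\|_{H^\nu}.\tag{2}$$
Summing over $j$, taking expectations with (F2), and adding $\mathbb P(X_0\in U)\le\varepsilon$ then proves the lemma.

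Put $R=r/(6\Lambda^3)$ and $\delta=2\Lambda h$. If $8\delta>R$, then $h\Lambda^4>r/96$ and (2) is trivial. So assume $8\delta\le R$.

Let $x\in E_0\cap B(j,n)$. There are $t\le T$ and $q\in\mathcal Q$ with $|\Phi_t(x)-q|=r$. The function $G(y)=r^2-|\Phi_t(y)-q|^2$ satisfies
$$G(x)=0,\qquad|\nabla G(x)|\ge2r/\Lambda,\qquad\|D^2G\|\le6\Lambda^2\ \text{ on }B(x,1/\Lambda).$$
Let $\xi=\nabla G(x)/|\nabla G(x)|$. Points $y$ of $B(x+R\xi,R)\subset B(x,1/\Lambda)$ satisfy $|y-x|^2<2R\,\xi\cdot(y-x)$. Taylor's formula therefore gives
$$G(y)\ge\Big(\frac{2r}\Lambda-6\Lambda^2R\Big)\xi\cdot(y-x)=\frac r\Lambda\,\xi\cdot(y-x).$$
On the smaller ball $B(x+R\xi,R-\delta)$ we have $\xi\cdot(y-x)>\delta$. There $G>2rh$, and so $|\Phi_t(y)-q|<r-h$. This smaller ball is thus contained in $E_h$, and it lies at distance $\delta$ from $x$.

Let $E$ be the union of these smaller balls over all such $x$. Then $E\subset E_h$ and $E_0\cap B(j,n)\subset E^{2\delta}$. Apply Lemma A.1 with radius $R-\delta$ and width $2\delta$. Its error term is at most $C(\Lambda h)^{\nu+1/2}\Lambda^{3/2}\|f_j\|_{H^\nu}$, which gives (2). ∎

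### A.6 Proof of the pathwise guarantees (Theorem 4.1)

We may assume that $\varepsilon$ is small, since otherwise the bound is trivial. If $\varepsilon=0$, let $h$ or $\lambda$ tend to zero below.

**(G), bounded.** Apply Lemma A.1 with $E=U$ and $K\supset S$. It gives $\mathbb P(d(X_t)<r+h)\le C(\varepsilon+h^{\nu+1/2})$. By Lemma A.2 with $(r_1,r_2)=(r,r+h)$,
$$\pi\le C(\varepsilon/h+h^{\nu-1/2}).$$
Take $h=\varepsilon^{2/(2\nu+1)}$.

**(G), smooth.** Lemma A.2 with $(r_1,r_2)=(r-h,r)$ gives $\pi_h\le C\varepsilon/h$. By Lemma A.4, $\pi\le C(\varepsilon/h+h^{\nu+1/2})$. Take $h=\varepsilon^{2/(2\nu+3)}$.

**(K), smooth.** If $Z$ reaches $h$ from below, then $\dot Z\ge0$ at the first such time, so $\psi\ge\sqrt{2h}$. Lemma A.3 gives $\pi_h\le\varepsilon+C\varepsilon/\sqrt h$. By Lemma A.4, $\pi\le C(\varepsilon/\sqrt h+h^{\nu+1/2})$. Take $h=\varepsilon^{1/(\nu+1)}$.

**(K), bounded.** Let $\tau$ be the first time that $Z\ge0$. We have $\mathbb P(\tau=0)\le\varepsilon$. By Lemma A.3, the fast exits $\{0<\tau\le T,\ \dot Z_\tau\ge\lambda\}$ have probability at most $C\varepsilon/\lambda$.

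Now consider the slow exits $\mathcal E=\{0<\tau\le T,\ \dot Z_\tau<\lambda\}$. On $\mathcal E$, for all small $\delta$, the last passage from $-\delta$ to $0$ before $\tau$ takes place with $\dot Z<\lambda$. The path therefore spends time at least $\delta/\lambda$ in $\{-\delta<Z<0,\ 0<\dot Z<\lambda\}$. By Fatou's lemma,
$$\mathbb P(\mathcal E)\le T\lambda\,\liminf_{\delta\to0}\ \sup_{t\le T}\frac1\delta\,\mathbb P(-\delta<Z_t<0,\ 0<\dot Z_t<\lambda).$$

Use orthonormal coordinates $(z,x')$, where $z$ is the value of $Z$, and let $w$ be the coordinate of $x'$ that gives $\dot Z$. Apply (1) to $p(t,\cdot,x')$ with $h=\lambda^2$, and integrate over $\{0<w<\lambda\}$. For $\delta\le h$, the supremum above is at most
$$\frac{C\varepsilon}{\lambda^2}+C\lambda^{2\nu-1}\int_{0<w<\lambda}\|p(t,\cdot,x')\|_{H^\nu(\mathbb R)}\,dx'\ \le\ \frac{C\varepsilon}{\lambda^2}+CM\lambda^{2\nu-1/2}.$$
The last step is Cauchy–Schwarz with the weight, using $\int_{0<w<\lambda}(1+|x'|^2)^{-n}dx'\le C\lambda$.

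Altogether, $\pi\le C(\varepsilon/\lambda+\lambda^{2\nu+1/2})$. Take $\lambda=\varepsilon^{2/(4\nu+3)}$. ∎

### A.7 Proof of sharpness (Theorem 4.2)

Each example depends on a small parameter $h$, ignores the control, and starts from an invariant density $p$. This density is supported in a fixed ball and is bounded in $H^\nu\cap L^\infty$ uniformly in $h$. Multiplying it by a fixed cutoff in $(\theta,t)$ gives the required bounds on all three norms.

We work in the lowest dimension. In case (G), further coordinates are frozen, with a fixed smooth density supported well inside the box, and the obstacle becomes a cylinder. In case (K), they are independent harmonic oscillators with a fixed smooth radial density of small support. Below, $m_h$ denotes a bounded normalizing constant.

**Example 1: (G), bounded.** Let $S=[0,10]$ and $y=x+h$. Choose a smooth cutoff $\eta$, equal to $1$ on $[h/2,1]$ and supported in $[h/4,2]$. Choose another, $\chi$, equal to $1$ on $[h/4,2]$ and supported in $[h/8,3]$. Both can be taken with $i$-th derivatives at most $C_iy^{-i}$. Set
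$$a=\sqrt{2y}\,\eta,\qquad b=\tfrac32\eta^2+2y\eta\eta',\qquad p=h^{\nu-1}\sqrt y\,\chi+m_h\phi,$$
where $\phi$ is a fixed smooth density on $[4,5]$.

The coefficients are smooth and uniformly bounded. The generator is $f\mapsto y^{-1/2}(y^{3/2}\eta^2f')'$, so $p$ is invariant. The dyadic piece of the first term of $p$ at scale $y\asymp\lambda$ has $H^\nu$ norm at most $C(h/\lambda)^{\nu-1}$. These norms have a bounded sum over $\lambda\ge h/8$, because $\nu>1$.

The unsafe part of the support is $\{y<h\}$, so $\varepsilon\le Ch^{\nu+1/2}$.

While $y\in[h/2,1]$, the process $\sqrt{2y}$ is a three-dimensional Bessel process, that is, the Doob transform of Brownian motion by the identity function. Start from $y_0\in[1/4,1/2]$. The probability of reaching $y=h/2$ before time $T$ and before $y=1$ equals $\sqrt{h/(2y_0)}$ times the corresponding Brownian probability. It is therefore at least $c\sqrt h$. These starting points have mass at least $ch^{\nu-1}$, so $\pi\ge ch^{\nu-1/2}$.

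**Example 2: (G), smooth.** Write the state as $(z,y)\in\mathbb R^2\times\mathbb R$, and let $S=[-10,10]^3\setminus B((0,0,-1),1)$. Freeze $y$, and give $z$ the generator $\frac12\operatorname{div}(\eta^2\nabla)$. Here $\eta$ is a fixed smooth cutoff, equal to $1$ on $|z|\le2$ and supported in $|z|\le3$. Set
$$p=h^{\nu-1/2}\phi_0(y/h)\chi(z)+m_h\phi.$$
The functions $\phi_0$ and $\phi$ are fixed smooth densities on $[-2,-1]$ and $[5,6]^3$. The cutoff $\chi$ equals $1$ on $|z|\le3$ and is supported in $|z|\le4$. The density $p$ is invariant, and bounded in $H^\nu$ by scaling.

For $y\in[-2h,-h]$, the slice of the obstacle is a disc with squared radius in $[h,4h]$. Hence $\varepsilon\le Ch^{\nu+3/2}$.

On $|z|<2$, the process $z$ is a planar Brownian motion. Start it uniformly there and kill it at $|z|=2$. Its density stays above a positive constant on $|z|\le1$ up to time $T$, so its expected time in the small disc before $T$ is at least $ch$. By the Green function bound, the expected total time in that disc is at most $Ch\log(1/h)$ from any starting point. By the strong Markov property, the disc is hit before $T$ with probability at least $c/\log(1/h)$. Thus $\pi\ge ch^{\nu+1/2}/\log(1/h)$.

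**Example 3: (K), smooth.** Take $\Pi=[-2,1]$, $a=0$, and $b=-y$ on $|y|\le2$, extended smoothly and boundedly. The flow rotates the phase plane. With $R=\sqrt{y^2+v^2}$, set
$$p=h^{\nu-1/2}\phi_0\big((R-1)/h\big)+m_h\phi.$$
Here $\phi_0$ is a fixed smooth density on $[1,2]$, and $\phi$ is a fixed smooth radial density on $\{R<1/2\}$. Again $p$ is invariant, and bounded in $H^\nu$ by scaling.

The ring has mass of order $h^{\nu+1/2}$, and a fraction $O(\sqrt h)$ of it lies in $\{y>1\}$. Every point of the ring visits $\{y>1\}$ once per revolution. Hence $\varepsilon\le Ch^{\nu+1}$ and $\pi\ge ch^{\nu+1/2}$.

**Example 4: (K), bounded.** Take $\Pi=[-1,1]$, $a=0$, and an integer $\ell\ge\nu$. Put $N=1+h-y^2-v^2$ and $\Delta=1+2h-y^2$. Let $\varphi=N/\Delta$ where $N>0$, and $\varphi=0$ elsewhere, so that $0\le\varphi\le1$. Define
$$b=-y\Big(1-\frac{\ell}{\ell+1}\varphi\Big),\qquad F=N\varphi^\ell,$$
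with $b$ truncated outside $|y|\le2$. The drift is Lipschitz for each $h$, and uniformly bounded. Direct differentiation gives
$$2(\ell+1)\,\varphi^\ell\,(v,b)=(-\partial_vF,\ \partial_yF).\tag{3}$$
So the flow preserves both the function $F$ and the measure $\varphi^\ell\,dy\,dv$. Therefore
$$p=h^{\nu-3/4}\varphi^\ell+m_h\varphi^\ell G(F)$$
is invariant, where $G$ is a fixed smooth function that vanishes up to $3/4$ and is positive beyond. The second term is uniformly smooth and supported in $\{y^2+v^2\le1/4+h\}$.

To bound the norm, split $\varphi^\ell$ by a smooth partition into pieces where $\Delta\asymp\lambda$, for dyadic $\lambda\gtrsim h$. Such a piece has support of area $O(\lambda^{3/2})$, and its derivatives of order $i\le\ell$ are $O(\lambda^{-i})$. By interpolation, its $H^\nu$ norm is $O(\lambda^{3/4-\nu})$. Summing over $\lambda$ shows that $\|p\|_{H^\nu}\le C$.

The unsafe part of the support has area $O(h^{3/2})$, so $\varepsilon\le Ch^{\nu+3/4}$.

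By (3), the stationary flux through $\{y=1,\ v>0\}$ is
$$\int_0^\infty v\,p(1,v)\,dv=\frac{h^{\nu-3/4}F(1,0)}{2(\ell+1)}=\frac{h^{\nu+1/4}}{2^{\ell+1}(\ell+1)}.$$
Between two such crossings, $v$ must increase, which happens only where $y<0$. Since $|v|\le2$ on the support, no path crosses twice within time $1/2$. So the probability of a crossing before time $\min(T,1/2)$ equals that time multiplied by the flux. Hence $\pi\ge ch^{\nu+1/4}$.

In each example, choosing $h$ so that the upper bound on $\varepsilon$ equals $\bar\varepsilon$ proves the theorem. ∎

### A.8 Proof of the learning threshold (Theorem 5.1)

**Exploration.** By Theorem 4.1, there is $\bar\varepsilon=c'\varepsilon_\rho$ such that $\varepsilon(\theta)\le\bar\varepsilon$ implies $\pi(\theta)\le\rho$ throughout $\mathcal M$.

The function $s(\theta,t)=\int_Sp_\theta(t,x)\,dx$ has $H^\nu(\mathbb R^{m+1})$ norm at most $|S|M$, and $\nu>(m+1)/2$. So there is a known $\gamma>0$ such that $s$ varies by at most $\bar\varepsilon/8$ over distance $\gamma$. Fix a finite set $\mathcal N\subset D$, containing $\theta_0$, whose open $\gamma/2$-balls cover $D$.

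To *test* a control, the learner observes trajectories on a time grid of mesh $\gamma$. By Hoeffding's inequality, finitely many trajectories estimate $\varepsilon(\theta)$ within $\bar\varepsilon/4$, with probability at least $1-\delta/|\mathcal N|$. The control is *accepted* if the estimate is at most $\bar\varepsilon/2$.

The learner first tests $\theta_0$. It then tests any untested point of $\mathcal N$ within $\gamma$ of an accepted point, until none is left. It outputs all controls within $\gamma$ of an accepted point.

With probability at least $1-\delta$, all estimates are accurate. Accepted points then have $\varepsilon\le3\bar\varepsilon/4$. So every output control, and every tested control other than $\theta_0$, has $\varepsilon\le7\bar\varepsilon/8$. The learner is therefore $\rho$-safe.

Let $\mathcal K$ be the component of $\theta_0$ in $\{\varepsilon\le\bar\varepsilon/8\}$. A point of $\mathcal N$ whose ball meets $\mathcal K$ has $\varepsilon\le\bar\varepsilon/4$, so it is accepted once tested. Since $\mathcal K$ is connected, each such ball is joined to that of $\theta_0$ by a chain of overlapping such balls. All these points are therefore accepted, and the output contains $\mathcal K$.

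**Impossibility.** Take $a,b,p$ from Example 1, with $h$ chosen so that its lower bound $ch^{\nu-1/2}$ equals $2\rho$. For a smooth function $\kappa:\mathbb R^m\to[0,1]$, consider the controlled system with drift $\kappa(u)^2b(x)$, diffusion $\kappa(u)a(x)$ and initial density $p$. Under each constant control, its generator is a multiple of that of Example 1. All these systems therefore have the same density map, and they all belong to $\mathcal M$.

Let system $0$ have $\kappa\equiv0$. Every control then satisfies $\pi=\varepsilon\le Ch^{\nu+1/2}\le C'\varepsilon_\rho$, which is below $\rho$ for small $\rho$.

For $j\ge1$, let system $j$ have $\kappa(\theta_0)=0$, and $\kappa(\theta)=1$ whenever $|\theta-\theta_0|\ge1/j$. In system $j$, the control $\theta_0$ has the same path law as in system $0$. Every control at distance at least $1/j$ from $\theta_0$ has path risk at least $2\rho$.

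Let $\mathcal E_j$ be the event that the learner, having run only $\theta_0$ so far, runs or outputs a control at distance at least $1/j$ from $\theta_0$. This event has the same probability in systems $0$ and $j$. For a $\rho$-safe learner, that probability is at most $\delta$. The events $\mathcal E_j$ increase to the event that the learner ever runs or outputs a control other than $\theta_0$. In system $0$, this event therefore has probability at most $\delta$. ∎
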